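\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\proj}{proj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\xb}{\bar{x}}
\newcommand{\ub}{\bar{u}}
\newcommand{\Nh}{\widehat{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{Projectional Coderivatives in Banach Spaces\\ and the Exact Range of the Fixed-Point Modulus Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao, Meng, Li and Yang characterized the Lipschitz-like property relative to a smooth manifold in $\R^n$, and its modulus, by projecting a coderivative onto the tangent space at the reference point. We extend this fixed-point criterion to Banach spaces and prove converses. At a nonisolated point of a closed set in an arbitrary Banach space, the modulus formula holds for all mappings if and only if the set is strictly smooth there and both its tangent space and the range space are Asplund. The qualitative criterion needs no assumption on the range space. It needs no compactness condition precisely when the tangent space is finite dimensional. We also obtain a criterion and the exact modulus relative to convex sets and nonconvex constraint sets in Asplund spaces.
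\end{abstract}

\noindent\textbf{Keywords:} projectional coderivatives, generalized Mordukhovich criterion, relative Lipschitz-like property, strictly smooth sets, Asplund spaces

\noindent\textbf{MSC Classification:} 49J53, 49J52, 46B22, 90C31

\section{Introduction}

The Lipschitz-like property of Aubin \cite{Aubin} expresses that the solutions of a parametric problem move at a linear rate with the parameter. In finite dimensions it is detected by the Mordukhovich criterion, and its modulus is the outer norm of the coderivative \cite[Theorem 9.40]{RW}. Between Asplund spaces the criterion remains valid once partial sequential normal compactness (PSNC) is added \cite[Theorem 4.10]{Mor}. When the parameter is confined to a set $X$, the appropriate notion is the Lipschitz-like property relative to $X$. A criterion must then discount those normals to the graph that are caused by $X$ alone.

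For closed convex $X\subset\R^n$, Meng, Li, Yao and Yang \cite{MLYY} did this by projecting the normals onto the tangent cones of $X$ at nearby points. Their projectional coderivative was applied to parametric systems in \cite{YY}, and another construction for convex sets is given in \cite{QTY}. For a smooth manifold $X\subset\R^n$, Daniilidis and Pang \cite{DP} found a sufficient condition. Yao, Meng, Li and Yang \cite[Theorem 4.3]{YMLY} then gave a full characterization with the exact modulus. Their result is a fixed-point one, in that only the tangent space at the reference point enters. In infinite dimensions, the closest result known to us is the criterion of Mordukhovich, Wu and Yang \cite{MWY}, which requires reflexive spaces and a convex set $X$.

This paper determines how far the theorem of \cite{YMLY} extends. Let $S:E\rightrightarrows F$ act between arbitrary Banach spaces, and let $X\subset E$ be strictly smooth at the reference point, with tangent space $T$. We prove that the criterion holds, with PSNC along $T$, whenever $T$ is Asplund, and that the modulus formula holds if $F$ is Asplund too. Nothing is asked of $E$, which may be $L^1$, $L^\infty$ or a space of measures. Two standard tools are therefore missing. The fuzzy sum rule fails in such spaces, and $X$ may have no smooth charts, even when it is a regular level set of a polynomial mapping. We use instead a marginal function defined on an auxiliary Asplund space that approximates the secants of $X$. The same method extends the criterion of \cite{MWY} to nonreflexive spaces and to nonconvex sets.

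We then show that the hypotheses are forced. If the modulus formula holds for all mappings relative to some closed set, at a nonisolated point, then the set is strictly smooth there and $T$ and $F$ are Asplund. We also prove converses for the qualitative criterion. The geometric part of these converses appears to be new even in $\R^n$.

Some of the ideas have earlier sources. The division into a necessity lemma and a sufficiency lemma based on Ekeland's principle follows \cite{MLYY,YMLY,MWY}. Gfrerer \cite{Gfr13} used $\eps$-coderivatives, in the study of metric subregularity, to place a smoothness assumption on only one of the two spaces. Rough convex functions are the classical way to produce sets without normals in non-Asplund spaces; see \cite{MS,FM}. Lemma \ref{lem:rough} adapts this to a set whose structure is not known in advance.

Section \ref{sec:pre} collects notation and the quoted results. Section \ref{sec:sets} treats strictly smooth sets and the existence of approximate normals. The criteria with a fixed and with a moving tangent cone are proved in Sections \ref{sec:fixed} and \ref{sec:moving}. Section \ref{sec:conv} contains the converses.

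\section{Preliminaries}\label{sec:pre}

All spaces are real Banach spaces. We write $\B$ for the closed unit ball of any of them and $\B_r(z)=z+r\B$. Products carry the sum norm. For a set $C$, a point $z\in C$ and $\eps\ge0$, the tangent cone and the set of $\eps$-normals are
\begin{align*}
T_C(z)&=\{w\mid \exists\, t_j\searrow0,\ w_j\to w \text{ with } z+t_jw_j\in C\},\\
\Nh^\eps_C(z)&=\{z^*\mid \ip{z^*}{z'-z}\le\eps\|z'-z\|+o(\|z'-z\|)\text{ for } z'\in C\}.
\end{align*}
For a closed cone $K$ we put
\[
\|x^*\|_K:=\sup\{\ip{x^*}{w}\mid w\in K\cap\B\}.
\]
This function is sublinear. In a Euclidean space it is the length of any projection of $x^*$ onto $K$. The triangle inequality gives
\begin{equation}\label{eq:cone}
\ip{x^*}{w}\le\|x^*\|_K+2d(w,K)\qquad\text{if }\|x^*\|\le1,\ \|w\|=1 .
\end{equation}
Throughout, $X\subset E$ is closed, $\xb\in X$ and $T:=T_X(\xb)$. A \emph{secant sequence} is a sequence $w_k=(y_k-x_k)/\|y_k-x_k\|$, where $x_k\ne y_k$ belong to $X$ and both tend to $\xb$. Every unit vector of $T$ is the limit of a secant sequence.

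\subsection{Set-valued mappings and the fixed-point criterion}

Let $S:E\rightrightarrows F$ and $\ub\in S(\xb)$. We always assume that $\gph S$ is locally closed at $(\xb,\ub)$. The restriction $S|_X$ has graph $\gph S\cap(X\times F)$.

\begin{definition}[Relative Lipschitz-like property, cf.\ {\cite[Definition 9.36]{RW}}]
$S$ is Lipschitz-like relative to $X$ at $\xb$ for $\ub$, with constant $\kappa\ge0$, if there are neighborhoods $U$ of $\xb$ and $O$ of $\ub$ such that
\[
S(x')\cap O\subset S(x)+\kappa\|x'-x\|\B\qquad\forall x,x'\in X\cap U .
\]
The infimum of these constants is the modulus $\lip_XS=\lip_XS(\xb\mid\ub)$, with $\inf\emptyset=\infty$.
\end{definition}

\begin{definition}[Normal sequences]
A \emph{normal sequence} of $S$ is a bounded sequence $(x_k^*,u_k^*)$ in $E^*\times F^*$, together with base points $(x_k,u_k)\to(\xb,\ub)$ in $\gph S|_X$, such that
\[
(x_k^*,-u_k^*)\in\Nh^{\eps_k}_{\gph S|_X}(x_k,u_k)\quad\text{for some }\eps_k\to0 .
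\]
Taking suprema over all normal sequences with $\|u_k^*\|\le1$, we set
\[
\mu(S):=\sup\ \limsup_k\|x_k^*\|_{T},\qquad \nu(S):=\sup\ \limsup_k\|x_k^*\|_{T_X(x_k)} .
\]
\end{definition}

A positive multiple of a normal sequence is again one. Hence
\begin{equation}\label{eq:scale}
\mu(S)<\infty\ \Longrightarrow\ \|x_k^*\|_T\to0\text{ for every normal sequence with }\|u_k^*\|\to0,
\end{equation}
and likewise for $\nu(S)$ and $T_X(x_k)$.

The mixed coderivative $D_M^*S|_X(\xb\mid\ub)(u^*)$ of \cite{Mor} consists of the weak$^*$ limits of $x_k^*$ along normal sequences with $\|u_k^*-u^*\|\to0$. In Euclidean spaces it is the usual coderivative $D^*S|_X(\xb\mid\ub)$. In that case $\mu(S)=|\proj_TD^*S|_X(\xb\mid\ub)|^+$, where $|H|^+=\sup\{\|y\|\mid y\in H(\B)\}$ is the outer norm. The result to be extended can thus be stated as follows.

\begin{theorem}[Fixed-point criterion, {\cite[Theorem 4.3]{YMLY}}]\label{thm:source}
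Let $E=\R^n$, $F=\R^m$, and let $X$ be a $C^1$ manifold around $\xb$. Then $S$ is Lipschitz-like relative to $X$ at $\xb$ for $\ub$ if and only if $\proj_TD^*S|_X(\xb\mid\ub)(0)=\{0\}$. Equivalent conditions are
\[
\mu(S)<\infty,\qquad D^*S|_X(\xb\mid\ub)(0)\cap T=\{0\},\qquad D^*S|_X(\xb\mid\ub)(0)=T^\perp .
\]
Moreover, $\lip_XS=\mu(S)$.
\end{theorem}

\subsection{Asplund spaces and variational tools}

A space is Asplund if each of its separable subspaces has a separable dual. For a bounded subset $D$ of a space $Y$, put $q_D(z^*)=\sup_{z\in D}|\ip{z^*}{z}|$. A bounded set $C\subset Y$ is an \emph{Asplund set} if $Y^*$ is separable under the seminorm $q_D$ for every countable $D\subset C$. We use the following known results.

\begin{description}
\item[(A1)] Closed subspaces, quotients and finite products of Asplund spaces are Asplund. The dual ball of an Asplund space is weak$^*$ sequentially compact \cite{Fab97,Mor}.
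\item[(A2)] A Lipschitz function on an Asplund space has a Fr\'echet subgradient at every point of a dense set \cite{Fab89}.
\item[(A3)] If $C\subset Y$ is an Asplund set, then $C\subset J(\B)$ for some Asplund space $Z$ and some bounded linear $J:Z\to Y$ (Stegall \cite{Ste}; see also \cite[Section 1.4]{Fab97}).
\item[(A4)] The dual of an infinite dimensional space contains a weak$^*$ null sequence of unit vectors (Josefson--Nissenzweig; see \cite[Chapter XII]{Die}).
\end{description}

Ekeland's principle \cite{Eke} is used in the following form. Let $\chi$ be continuous and bounded below on a closed set $G$, and let $p\in G$ and $\beta>0$. Then some $z\in G$ satisfies $\chi(z)+\beta\|z-p\|\le\chi(p)$ and minimizes $\chi+\beta\|\cdot-z\|$ over $G$. We call $p$ the starting point and $\beta$ the slope.

\section{Projectional coderivatives and properties of strictly smooth sets}\label{sec:sets}

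Three properties of $X$ will be used. With $\sup\emptyset=0$, put
\[
\omega(r):=\sup\Big\{\frac{d(x+w,X)}{\|w\|}\ \Big|\ x\in X\cap\B_r(\xb),\ w\in T,\ 0<\|w\|\le r\Big\}.
\]

\begin{definition}\label{def:sets}
(a) $X$ is \emph{strictly smooth} at $\xb$ if $T$ is a linear subspace and
\begin{description}
\item[(S1)] $d(w_k,T)\to0$ for every secant sequence;
\item[(S2)] $\omega(r)\to0$ as $r\searrow0$.
\end{description}
(b) $X$ has the \emph{Shapiro property} at $\xb$ if $d(y-x,T_X(x))=o(\|y-x\|)$ as $x,y\to\xb$ in $X$.

\noindent(c) $X$ has \emph{Asplund secants} at $\xb$ if for every $\delta>0$ there are $r>0$, an Asplund space $Z$ and a bounded linear $J:Z\to E$ such that
\[
d\Big(\frac{y-x}{\|y-x\|},J(\B)\Big)<\delta\qquad\text{for all distinct }x,y\in X\cap\B_r(\xb).
\]
\end{definition}

In $\R^n$, property (a) says that the paratingent and Clarke tangent cones at $\xb$ coincide. This is strict smoothness in the sense of Rockafellar \cite{Roc}. Such a set is locally the graph of a Lipschitz mapping that is strictly differentiable at the reference point \cite[Proposition 3.1]{Gfr24}, and it may have kinks arbitrarily close to $\xb$. Our definition is the version that is uniform in the direction. Property (b) comes from \cite{SA}.

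Property (c) holds whenever $X-\xb$ lies in an Asplund subspace of $E$. It also holds if $X$ is strictly smooth at $\xb$ and $T$ is Asplund. In both cases $J$ is the inclusion.

\begin{proposition}[Basic properties]\label{prop:basic}
\leavevmode
\begin{description}
\item[(a)] Let $X$ agree near $\xb$ with $g^{-1}(0)$, where $g:E\to Y$ is strictly differentiable at $\xb$ and $\nabla g(\xb)$ is onto. Then $X$ is strictly smooth at $\xb$ and $T=\ker\nabla g(\xb)$.
\item[(b)] Let $X$ agree near $\xb$ with $g^{-1}(C)$, where $g:E\to Y$ is $C^1$, $C$ is closed and convex, and Robinson's condition $0\in\operatorname{int}(g(\xb)+\nabla g(\xb)E-C)$ holds. Then $X$ has the Shapiro property at $\xb$. In particular, closed convex sets have it.
\item[(c)] For any closed $X$, if $x\in X\cap\B_r(\xb)$ and $x^*\in\Nh_X^\eps(x)$, then
\[
\|x^*\|_{T_X(x)}\le\eps\qquad\text{and}\qquad\|x^*\|_T\le(1+\omega(r))\eps+\omega(r)\|x^*\| .
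\]
\end{description}
\end{proposition}

\begin{proof}
(a) Let $L=\ker\nabla g(\xb)$. The open mapping theorem and the Lyusternik--Graves theorem give a constant $M$ such that, as $x,y\to\xb$ in $X$ and $w\to0$ in $L$,
\begin{align*}
d(y-x,L)&\le M\|\nabla g(\xb)(y-x)\|=o(\|y-x\|),\\
d(x+w,X)&\le M\|g(x+w)-g(x)\|=o(\|w\|).
\end{align*}
These estimates yield $T=L$, (S1) and (S2).

(b) Put $\Phi(x)=\{w\mid g(x)+\nabla g(x)w\in C\}$. Apply Robinson's stability theorem \cite[Theorem 2.87]{BS} to $g$, and to the linearized system with parameter $x$. It gives $M$ such that, for $x$ near $\xb$ and $w$ near $0$,
\[
d(x,X)\le M\,d(g(x),C),\qquad d(w,\Phi(x))\le M\,d(g(x)+\nabla g(x)w,C).
\]
The first bound and the convexity of $C$ show that $\Phi(x)\subset T_X(x)$ for $x\in X$ near $\xb$. For $x,y\in X$ the second then gives
\[
d(y-x,T_X(x))\le M\|g(x)+\nabla g(x)(y-x)-g(y)\|=o(\|y-x\|).
\]

(c) The first bound is immediate from the definitions. For $w\in T\cap\B$ choose $x_t\in X$ with $\|x_t-x-tw\|\le\omega(r)t+o(t)$ as $t\searrow0$. Testing $x^*$ with $x_t$ gives the second.
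\end{proof}

One cannot in general flatten the sets in (a) by a chart and then apply the unconstrained theory. The following example uses an interpolation scale to produce nearby nonisomorphic subspaces, an idea found in \cite{KO}.

\begin{example}[A level set without charts]\label{ex:chart}
Let $\mathcal F$ be the Calder\'on space of the complex couple $(\ell_1,\ell_2)$ on the strip $0\le\operatorname{Re}z\le1$. For $\theta\in(0,1)$, evaluation at $\theta$ maps $\mathcal F$ onto $\ell_p$ with $1/p=1-\theta/2$ \cite[Section 4.1 and Theorem 5.1.1]{BL}. Let $\Lambda$ be multiplication by $\phi(z)=\tan(\frac\pi2(z-\frac12))$, which maps the open strip conformally onto the unit disc.

For $t=\phi(\theta)$, the operator $\Lambda-t$ is injective and has the closed range $\{f\mid f(\theta)=0\}$. Hence $\Lambda^*-t$ is onto, and its kernel is isomorphic to $\ell_{2/\theta}$. In the real space $E=\R\times\mathcal F^*$ consider
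\[
X=\{(t,x)\mid \Lambda^*x=tx\}.
\]
By Proposition \ref{prop:basic}(a), $X$ is strictly smooth at each $(\phi(\theta),0)$, with a reflexive tangent space isomorphic to $\ell_{2/\theta}$. These spaces are pairwise nonisomorphic. So near $(0,0)$ the set $X$ is not the image of an open subset of a Banach space under a $C^1$ embedding. Moreover, $E$ is not Asplund. Indeed, the functions $e^{z^2}a$ with $a\in\ell_1$ form a copy of $\ell_1$ in $\mathcal F$, so $\ell_\infty$ is a quotient of $E$.
\end{example}

When $T$ is a subspace, the restriction $\pi_T:E^*\to T^*$ takes the place of the orthogonal projection, and $\|\pi_Tx^*\|=\|x^*\|_T$.

\begin{definition}[Projectional coderivative and PSNC along $T$]
Let $T$ be a subspace. The set $D_T^*S(\xb\mid\ub)(u^*)\subset T^*$ consists of the weak$^*$ limits of $\pi_Tx_k^*$ along normal sequences with $\|u_k^*-u^*\|\to0$. We call $S$ \emph{PSNC along $T$} if $\|x_k^*\|_T\to0$ for every normal sequence such that $\|u_k^*\|\to0$ and $\pi_Tx_k^*\to0$ weak$^*$.
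\end{definition}

\begin{proposition}[Fixed-point expression]\label{prop:fixed}
Let $X$ be strictly smooth at $\xb$. If $E$ is Asplund or $T$ is complemented in $E$, then
\[
D_M^*S|_X(\xb\mid\ub)(u^*)=\pi_T^{-1}\big(D_T^*S(\xb\mid\ub)(u^*)\big)\qquad\forall u^*\in F^* .
\]
\end{proposition}

\begin{proof}
The inclusion $\subset$ is clear. For $z^*\in T^\perp$ we have $|\ip{z^*}{y-x}|\le\|z^*\|\,d(y-x,T)$. By (S1), adding a bounded sequence in $T^\perp$ to $x_k^*$ therefore preserves normal sequences.

Suppose that $\pi_Tx_k^*\to\pi_Tx^*$ weak$^*$ along a normal sequence with $\|u_k^*-u^*\|\to0$. If $E$ is Asplund, pass to a subsequence along which $x_k^*$ converges weak$^*$. If $P$ is a bounded projection onto $T$, replace $x_k^*$ by $x_k^*\circ P$. In both cases $x_k^*$ now has a weak$^*$ limit $y^*$ with $x^*-y^*\in T^\perp$. Adding $x^*-y^*$ to each $x_k^*$ completes the proof.
\end{proof}

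For a $C^1$ manifold in $\R^n$, $D_T^*S$ is therefore the projectional coderivative of \cite{MLYY}, by \cite[Proposition 3.3]{YMLY}. The next lemma replaces the fuzzy sum rule. It makes no assumption on the space that contains $G$.

\begin{lemma}[Existence of approximate normals]\label{lem:key}
Let $G$ be a closed subset of a space $Y$, and let $\rho$ be a continuous seminorm on $Y$. Let $V$ be an Asplund space, $A:V\to Y$ a bounded linear operator, and $\delta>0$. Suppose that for all $p,q\in G$ there is $s\in V$ with
\begin{equation}\label{eq:sec}
\|s\|\le\|p-q\|\qquad\text{and}\qquad\rho(p-q-As)\le\delta\|p-q\| .
\end{equation}
Let $b\in Y$, and let $z_0\in G$ minimize $\rho(\cdot-b)+\delta\|\cdot-z_0\|$ over $G$. Then for every $\eta>0$ there are $z\in G\cap\B_\eta(z_0)$ and $n^*\in\Nh_G^{5\delta}(z)$ such that
\[
n^*\le\rho\ \text{ on }Y\qquad\text{and}\qquad\ip{n^*}{b-z_0}\ge\rho(b-z_0)-\eta .
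\]
\end{lemma}

\begin{proof}
Translate so that $b=0$, and choose $\ell\ge1$ with $\rho\le\ell\|\cdot\|$. The function
\[
h(v):=\inf_{q\in G}\{\rho(q+Av)+2\delta\|q-z_0\|\},\qquad v\in V,
\]
satisfies $h(0)=\rho(z_0)$ and $|h(v)-h(v')|\le\rho(Av-Av')$. Fix $\beta\in(0,\delta/4]$. By (A2) there are $v\in V$ with $\rho(Av)\le\beta$, $v^*\in V^*$ and $0<\sigma\le\min\{1,\beta\}$ such that
\[
h(v+s)\ge h(v)+\ip{v^*}{s}-\beta\|s\|\qquad\text{for }\|s\|\le\sigma .
\]
Put $\theta=\beta\sigma/2$. Choose $p\in G$ such that $a:=p+Av$ satisfies $\rho(a)+2\delta\|p-z_0\|\le h(v)+\theta$. By the minimality of $z_0$,
\[
\rho(z_0)+\delta\|p-z_0\|\le\rho(p)+2\delta\|p-z_0\|\le h(v)+\theta+\beta\le\rho(z_0)+3\beta,
\]
so $\|p-z_0\|\le3\beta/\delta$. The choices of $v^*$ and $p$ also give
\begin{equation}\label{eq:basic}
\rho(q+Av+As)+2\delta\|q-p\|\ge\rho(a)-\theta+\ip{v^*}{s}-\beta\|s\|\qquad(q\in G,\ \|s\|\le\sigma).
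\end{equation}

We first lift $v^*$ to $Y^*$. By \eqref{eq:basic} with $q=p$, the convex function $\psi(s)=\rho(a+As)-\rho(a)-\ip{v^*}{s}+\beta\|s\|$ is at least $-\theta$ on $\sigma\B$. Since $\psi(0)=0$, it satisfies $\psi(s)\ge-\theta\|s\|/\sigma\ge-\beta\|s\|$ outside $\sigma\B$. Thus
\[
\inf_{s\in V}\{\rho(a+As)-\ip{v^*}{s}+2\beta\|s\|\}\ge\rho(a)-\theta .
\]
The Fenchel duality theorem for continuous convex functions yields $z^*\in Y^*$ with
\begin{equation}\label{eq:lift}
z^*\le\rho,\qquad\|A^*z^*-v^*\|\le2\beta,\qquad\ip{z^*}{a}\ge\rho(a)-\theta .
\end{equation}

Next let $q\in G\cap\B_\sigma(p)$, and take $s$ from \eqref{eq:sec}. Then $\rho(q+Av+As)\le\rho(a)+\delta\|p-q\|$, so \eqref{eq:basic} gives $\ip{v^*}{s}\le\theta+(3\delta+\beta)\|p-q\|$. By \eqref{eq:sec} and \eqref{eq:lift},
\[
\ip{z^*}{p-q}\le\ip{z^*}{As}+\delta\|p-q\|\le\theta+(4\delta+3\beta)\|p-q\| .
\]
Hence $\chi(q)=\ip{z^*}{q-p}+(4\delta+3\beta)\|q-p\|$ is at least $-\theta$ on $G\cap\B_\sigma(p)$, and $\chi(p)=0$. Ekeland's principle with starting point $p$ and slope $\beta$ gives a point $z$ with $\|z-p\|\le\sigma/2$ that minimizes $\chi+\beta\|\cdot-z\|$ on this set. As $z$ is interior to the ball,
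\[
n^*:=-z^*\in\Nh_G^{4\delta+4\beta}(z)\subset\Nh_G^{5\delta}(z).
\]
Also $n^*\le\rho$, because $\rho$ is even. Finally, $\|z-z_0\|\le\beta+3\beta/\delta$ and
\[
\ip{n^*}{-z_0}\ge\rho(z_0)-\theta-2\rho(a-z_0)\ge\rho(z_0)-3\beta-6\ell\beta/\delta .
\]
It remains to take $\beta$ small.
\end{proof}

\section{Lipschitz-like property relative to a strictly smooth set}\label{sec:fixed}

We treat necessity and sufficiency separately. The first lemma is the standard estimate; compare \cite[Theorem 2.1]{MLYY} and \cite[Lemma 3.2]{MWY}.

\begin{lemma}[Necessity]\label{lem:nec}
We always have $\nu(S)\le\lip_XS$. If {\rm(S2)} holds, then also $\mu(S)\le\lip_XS$.
\end{lemma}

\begin{proof}
Let $S$ be Lipschitz-like relative to $X$ with constant $\kappa$, and take a normal sequence. For large $k$ and $x\in X$ near $x_k$ there is $u\in S(x)$ with $\|u-u_k\|\le\kappa\|x-x_k\|$. Testing with these points shows that $x_k^*\in\Nh_X^{e_k}(x_k)$, where $e_k=\kappa\|u_k^*\|+(1+\kappa)\eps_k$. Now apply Proposition \ref{prop:basic}(c) and the boundedness of $x_k^*$.
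\end{proof}

\begin{lemma}[Sufficiency]\label{lem:suf}
Let $X$ have Asplund secants at $\xb$, and let $\gamma\ge0$. Suppose that either
\begin{description}
\item[(i)] $\gamma=0$ and $\lip_XS=\infty$, or
\item[(ii)] $\gamma>0$, $\lip_XS>1/\gamma$, and $F$ is Asplund.
\end{description}
Then there are a normal sequence with base points $(x_k,u_k)$ and a secant sequence $w_k=(y_k-x_k)/\|y_k-x_k\|$, with the same $x_k$, such that
\[
\|x_k^*\|\le1,\qquad\|u_k^*\|\le\gamma,\qquad\ip{x_k^*}{w_k}\to1 .
\]
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$ and take $r$, $Z$, $J$ from Definition \ref{def:sets}(c). Decrease $r$ so that $r<\delta$ and $G:=\gph S|_X\cap Q$ is closed, where $Q=\B_r(\xb)\times\B_r(\ub)$. Put $\rho(x,u)=\|x\|+\gamma\|u\|$. In case (i) let $V=Z$ and $As=(Js,0)$. In case (ii) let $V=Z\times F$ and $A(s,u)=(Js,u)$. In both cases $V$ is Asplund and \eqref{eq:sec} holds.

The number $\kappa:=1/(\gamma+\delta)$ is less than $\lip_XS$. So there are $(x',u')\in\gph S|_X$ and $y\in X$, arbitrarily close to $(\xb,\ub)$ and $\xb$, such that
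\begin{equation}\label{eq:fail}
S(y)\cap\B_{\kappa t}(u')=\emptyset,\qquad t:=\|y-x'\| .
\end{equation}
Let $b=(y,u')$. Apply Ekeland's principle to $\rho(\cdot-b)$ on $G$, with starting point $(x',u')$ and slope $\delta$. We obtain a point $z_0=(x_0,u_0)$ as in Lemma \ref{lem:key}, with
\[
\|x_0-y\|+\gamma\|u_0-u'\|+\delta\|z_0-(x',u')\|\le t .
\]
Thus $\|u_0-u'\|\le\kappa t$, and \eqref{eq:fail} forces $x_0\ne y$. Also $\|z_0-(x',u')\|\le t/\delta$. We may therefore assume that $y\in\B_r(\xb)$ and that $z_0$ is interior to $Q$.

For small $\eta$, Lemma \ref{lem:key} provides $(x,u)\in\B_\eta(z_0)$, interior to $Q$, and $(x^*,-u^*)\in\Nh^{5\delta}_{\gph S|_X}(x,u)$. Domination by $\rho$ means that $\|x^*\|\le1$ and $\|u^*\|\le\gamma$. The last inequality of that lemma then gives $\ip{x^*}{y-x_0}\ge\|y-x_0\|-\eta$. Since $x_0\neq y$, for small $\eta$ we get
\[
\ip{x^*}{y-x}\ge\|y-x\|-3\eta\ge(1-\delta)\|y-x\|>0 .
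\]
Letting $\delta$ run through a null sequence proves the lemma.
\end{proof}

\begin{theorem}[Fixed-point criterion in Banach spaces]\label{thm:main}
Let $E$ and $F$ be arbitrary Banach spaces. Let $X$ be strictly smooth at $\xb$, and let $T$ be Asplund. Then the following are equivalent.
\begin{description}
\item[(a)] $S$ is Lipschitz-like relative to $X$ at $\xb$ for $\ub$.
\item[(b)] $D_T^*S(\xb\mid\ub)(0)=\{0\}$ and $S$ is PSNC along $T$.
\item[(c)] $\mu(S)<\infty$.
\item[(d)] No normal sequence has $u_k^*=0$, $\|x_k^*\|\le1$ and $\|x_k^*\|_T\to1$.
\end{description}
If $E$ is Asplund or $T$ is complemented, they are also equivalent to
\begin{description}
\item[(e)] $D_M^*S|_X(\xb\mid\ub)(0)=T^\perp$ and $S$ is PSNC along $T$.
\end{description}
If $F$ is Asplund, then
\begin{equation}\label{eq:formula}
\lip_XS(\xb\mid\ub)=\mu(S).
\end{equation}
\end{theorem}

\begin{proof}
Lemma \ref{lem:nec} gives $\mu(S)\le\lip_XS$, and hence (a)$\Rightarrow$(c). The implication (c)$\Rightarrow$(b) follows from \eqref{eq:scale}. The equivalence of (b) and (e) follows from Proposition \ref{prop:fixed}.

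[(b)$\Rightarrow$(d)] Suppose that a sequence as in (d) exists. By (A1), a subsequence of $\pi_Tx_k^*$ converges weak$^*$. By (b) its limit is $0$ and the convergence is in norm, a contradiction.

[(d)$\Rightarrow$(a)] The set $X$ has Asplund secants at $\xb$. If (a) fails, apply Lemma \ref{lem:suf} with $\gamma=0$. By (S1) and \eqref{eq:cone}, the resulting sequence has $\|x_k^*\|_T\to1$, so (d) fails.

Finally, let $F$ be Asplund and $0<\kappa<\lip_XS$. In the same way, Lemma \ref{lem:suf} with $\gamma=1/\kappa$ gives a normal sequence with $\|u_k^*\|\le1/\kappa$ and $\|x_k^*\|_T\to1$. Multiplying it by $\kappa$ shows that $\mu(S)\ge\kappa$. This proves \eqref{eq:formula}.
\end{proof}

The theorem applies, for instance, to the set in Example \ref{ex:chart}. Theorem \ref{thm:source} is contained in the following special case.

\begin{corollary}[Finite dimensional tangent space]\label{cor:fin}
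Let $X$ be strictly smooth at $\xb$ with $\dim T<\infty$, and let $E$ and $F$ be arbitrary. Then
\[
\lip_XS<\infty\iff D_T^*S(\xb\mid\ub)(0)=\{0\}\iff D_M^*S|_X(\xb\mid\ub)(0)=T^\perp .
\]
If also $\dim F<\infty$, then $\lip_XS=|D_T^*S(\xb\mid\ub)|^+$.
\end{corollary}

\begin{proof}
Here $T$ is Asplund and complemented, and PSNC along $T$ is automatic. If $\dim F<\infty$, then for every normal sequence the pairs $(\pi_Tx_k^*,u_k^*)$ lie in a compact set. Hence $\mu(S)=|D_T^*S(\xb\mid\ub)|^+$.
\end{proof}

\section{Lipschitz-like property relative to a set with the Shapiro property}\label{sec:moving}

Sets defined by inequalities are usually not strictly smooth. They are covered by the same two lemmas once the tangent cone is allowed to move. Call a normal sequence \emph{tangential} if $\|x_k^*\|-\|x_k^*\|_{T_X(x_k)}\to0$.

\begin{theorem}[Generalized Mordukhovich criterion in Banach spaces]\label{thm:moving}
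Let $X$ have the Shapiro property and Asplund secants at $\xb$. Then the following are equivalent.
\begin{description}
\item[(a)] $S$ is Lipschitz-like relative to $X$ at $\xb$ for $\ub$.
\item[(b)] $\nu(S)<\infty$.
\item[(c)] $\|x_k^*\|\to0$ for every tangential normal sequence with $\|u_k^*\|\to0$.
\end{description}
If $F$ is Asplund, then $\lip_XS(\xb\mid\ub)=\nu(S)$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:nec} gives $\nu(S)\le\lip_XS$, so (a) implies (b). The analogue of \eqref{eq:scale} shows that (b) implies (c). By the Shapiro property and \eqref{eq:cone}, the sequences of Lemma \ref{lem:suf} satisfy $\|x_k^*\|_{T_X(x_k)}\to1$, and so they are tangential. Taking $\gamma=0$ shows that (c) implies (a). If $F$ is Asplund and $0<\kappa<\lip_XS$, taking $\gamma=1/\kappa$ shows that $\nu(S)\ge\kappa$.
\end{proof}

By Proposition \ref{prop:basic}(b), the theorem covers every closed convex subset of an Asplund space, and every $C^1$ constraint set $g^{-1}(C)$ in such a space under Robinson's condition.

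The criterion of \cite{MWY} tests only those $x_k^*$ that lie in the image of $T_X(x_k)$ under the duality mapping. In their setting the norm of $E$ is Fr\'echet differentiable off the origin, and our proof produces such normals too. Indeed, as $\eta\searrow0$ in the proof of Lemma \ref{lem:suf}, \v Smulyan's lemma shows that $x^*$ and $\nabla\|\cdot\|(y-x)$ both tend in norm to $\nabla\|\cdot\|(y-x_0)$. One may therefore take $x_k^*=\nabla\|\cdot\|(w_k)$, and $w_k\in T_X(x_k)$ when $X$ is convex.

\section{Converses to the fixed-point criterion}\label{sec:conv}

In this section $X$ is an arbitrary closed set, so $T$ is only a closed cone. The words ``all mappings'' refer to all $S:E\rightrightarrows F$ with closed graph and $\ub=0\in S(\xb)$. We pass through two dual conditions on $X$.
\begin{description}
\item[(C1)] If $n_k^*\in\Nh_X^{\eps_k}(x_k)$ is bounded, $x_k\to\xb$ in $X$ and $\eps_k\to0$, then $\|n_k^*\|_T\to0$.
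\item[(C2)] If $z_k^*\in E^*$ is bounded and $\|z_k^*\|_T\to0$, then $\ip{z_k^*}{w_k}\to0$ for every secant sequence.
\end{description}
The constant mapping $S\equiv\{0\}$ has modulus zero. If it has $\mu(S)<\infty$, then \eqref{eq:scale}, applied to $(n_k^*,0)$, gives (C1).

Suppose that (C2) fails. After scaling, passing to a subsequence and interchanging $x_k$ and $y_k$ where needed, we obtain a secant sequence and functionals with
\begin{equation}\label{eq:bad}
\|z_k^*\|\le1,\qquad\ip{z_k^*}{w_k}\le-c<0,
\end{equation}
and with $\|z_k^*\|_T\to0$. The next lemma turns such data into a single mapping.

\begin{lemma}[Mappings with moving gaps]\label{lem:gap}
Let $F\ne\{0\}$.
\begin{description}
\item[(a)] If {\rm(C1)} holds and {\rm(C2)} fails, then some mapping has $\mu(S)=0<\lip_XS$.
\item[(b)] Assume {\rm(S2)}. Let $z_k^*$ and a secant sequence $w_k$ satisfy \eqref{eq:bad}, and let $0\le\gamma_k\to0$. Then some mapping has $\lip_XS=\infty$ and the following property. For each normal sequence $(x_j^*,u_j^*)$ there are indices $k(j)\to\infty$ such that
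\[
\sup\{\ip{x_j^*}{v}\mid v\in T\cap\B,\ \ip{z^*_{k(j)}}{v}\le\gamma_{k(j)}\}\le4\|u_j^*\|+o(1).
\]
\end{description}
\end{lemma}

\begin{proof}
It suffices to treat $F=\R$. Indeed, embedding $\R$ isometrically as a line in $F$ preserves the modulus, and normal sequences restrict to normal sequences.

Put $t_k=\|y_k-x_k\|$ and $h_k=4^{-k}$. The intervals $I_k=[h_k/2,3h_k/2]$ are disjoint. For continuous functions $f_k:E\to[0,h_k/2]$, define
\[
S(x):=\{u\in\R\mid |u-h_k|\ge f_k(x)\ \text{ for all }k\}.
\]
This mapping has closed graph, and $0\in S(\xb)$. The $k$th constraint matters only for $u\in I_k$. Below, $(x_j^*,u_j^*)$ is a normal sequence with base points $(\xi_j,u_j)$ and tolerances $\eps_j$. When $u_j\in I_k$ we put $k(j)=k$, and otherwise $k(j)=j$. Since $u_j\to0$, we have $k(j)\to\infty$.

(a) Take data as in \eqref{eq:bad} with $\|z_k^*\|_T\to0$. Passing to a subsequence, assume that $t_k/h_k\to0$. Let
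\[
f_k(x)=\frac{h_k}4\Big(1+\tanh\frac{4\ip{z_k^*}{x-x_k}}{h_k}\Big).
\]
The point $h_k+f_k(y_k)\in S(y_k)$ lies at distance $f_k(x_k)-f_k(y_k)\ge(c-o(1))t_k$ from $S(x_k)$. Hence $\lip_XS\ge c$.

If no constraint is active at $(\xi_j,u_j)$, then $u_j\in S(x)$ for all $x$ near $\xi_j$. In this case $n_j^*:=x_j^*\in\Nh_X^{\eps_j}(\xi_j)$.

Otherwise $u_j=h_k+sf_k(\xi_j)$ with $s=\pm1$ and $k=k(j)$. We have $\nabla f_k(\xi_j)=\theta_jz_k^*$ for some $\theta_j\in(0,1]$. Test the normal with the points $(x,h_k+sf_k(x))$ for $x\in X$, and with the points $(\xi_j,u_j+st)$ for $t\searrow0$. This gives
\[
n_j^*:=x_j^*-su_j^*\theta_jz_k^*\in\Nh_X^{2\eps_j}(\xi_j)\qquad\text{and}\qquad su_j^*\ge-\eps_j .
\]
In both cases $\|x_j^*\|_T\le\|n_j^*\|_T+|u_j^*|\,\|z_{k(j)}^*\|_T+\eps_j$. The right side tends to $0$ by (C1), so $\mu(S)=0$.

(b) Choose $r_k\in(0,h_k/2]$ with $\omega(r_k)<1/k$. Passing to a subsequence of the data, assume that $\gamma_k\le1/k$ and $\|x_k-\xb\|+kt_k\le r_k$. Let
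\[
f_k(x)=\max\big\{0,\ ckt_k+k\min\{0,\ip{z_k^*}{x-x_k}\}-\|x-x_k\|\big\}.
\]
Since $c\le1$, this function is at most $h_k/2$ and vanishes outside $\B_{r_k}(\xb)$. We have $f_k(y_k)=0$ and $f_k(x_k)=ckt_k$. Thus $h_k\in S(y_k)$ and $d(h_k,S(x_k))=ckt_k$, so $\lip_XS=\infty$.

Write $k=k(j)$. If $u_j\notin I_k$ or $\xi_j\notin\B_{r_k}(\xb)$, then $x_j^*\in\Nh_X^{\eps_j}(\xi_j)$ as before. Along these $j$ we have $\|x_j^*\|_T\to0$, by Proposition \ref{prop:basic}(c).

For the remaining $j$, let $v\in T\cap\B$ satisfy $\ip{z_k^*}{v}\le\gamma_k$. For small $t>0$ there is $x_t\in X$ with $\|x_t-\xi_j-tv\|\le t/k$. Then $\|x_t-\xi_j\|\le2t$ and $k\ip{z_k^*}{x_t-\xi_j}\le2t$, so $f_k(x_t)\le f_k(\xi_j)+4t$. Hence some $u_t\in S(x_t)$ has $|u_t-u_j|\le4t$. Testing with $(x_t,u_t)$ yields
\[
\ip{x_j^*}{v}\le4|u_j^*|+6\eps_j+\|x_j^*\|/k(j),
\]
as required.
\end{proof}

The second construction detects the Asplund property of $T$ and of $F$ together.

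\begin{lemma}[A mapping with rough boundary]\label{lem:rough}
Assume {\rm(C1)}, {\rm(C2)} and $T\ne\{0\}$. Let $F$ be any space, possibly $\{0\}$. If $C:=(T\times F)\cap\B$ is not an Asplund set, then some mapping has $\mu(S)=0<\lip_XS$. When $F=\{0\}$, this mapping has $\lip_XS=\infty$.
\end{lemma}

\begin{proof}
Put $Y=E\times F$, $\widetilde X=X\times F$ and $\bar z=(\xb,0)$. Unit vectors of $T$ are limits of secant sequences. So, by (C2), a bounded sequence with $\|n_k^*\|_T\to0$ also has $\|-n_k^*\|_T\to0$. Moreover, the $F^*$-component of an $\eps$-normal to $\widetilde X$ has norm at most $\eps$. Hence (C1) gives
\begin{equation}\label{eq:small}
n_k^*\in\Nh^{\eps_k}_{\widetilde X}(z_k)\text{ bounded},\quad z_k\to\bar z,\quad\eps_k\to0\quad\Longrightarrow\quad q_C(n_k^*)\to0 .
\end{equation}

\emph{Step 1: a set of functionals.} Fix a unit vector $e_0\in T$. Put $e=(e_0,0)$ and $H=\{a^*\in Y^*\mid\ip{a^*}{e}=-1\}$. We claim that there are $c>0$ and a nonempty weak$^*$ compact $K\subset H$ such that
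\begin{equation}\label{eq:rough}
\text{each nonempty relatively weak$^*$ open $U\subset K$ contains $a^*,b^*$ with }q_C(a^*-b^*)>c .
\end{equation}
Choose a countable $D\subset C$ containing $e$ such that $Y^*$ is not $q_D$-separable. Then the hyperplane $H$ is not $q_D$-separable either. So it contains an uncountable bounded set $\Gamma$ whose members have mutual $q_D$-distances greater than some $c>0$.

Let $R$ be the restriction of functionals to the separable space $\overline{\operatorname{span}}\,D$. The set $R(\Gamma)$ is uncountable and lies in a weak$^*$ compact metrizable set. After deleting countably many members of $\Gamma$, we may assume that $R(\Gamma)$ has no weak$^*$ isolated points. Let $K_0$ be its weak$^*$ closure.

By Zorn's lemma, the weak$^*$ closure of $\Gamma$ contains a minimal weak$^*$ compact set $K$ with $R(K)=K_0$. For $U$ as in \eqref{eq:rough}, minimality shows that $K_0\setminus R(K\setminus U)$ is nonempty. This set is open in $K_0$ and is contained in $R(U)$. It therefore contains two points of $R(\Gamma)$, and \eqref{eq:rough} follows.

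\emph{Step 2: the mapping.} Let $M=\sup_{a^*\in K}\|a^*\|$, and put
\[
p(z)=\max_{a^*\in K}\ip{a^*}{z-\bar z},\qquad\gph S=G:=\{z\in\widetilde X\mid p(z)\ge0\}.
\]
Take $x_j\in X$ and $t_j\searrow0$ with $(x_j-\xb)/t_j\to e_0$. Every $u\in S(x_j)$ satisfies $0\le p(x_j,u)\le-t_j+o(t_j)+M\|u\|$. Since $0\in S(\xb)$, we get $\lip_XS\ge1/M$. If $F=\{0\}$, then $S(x_j)=\emptyset$ for large $j$, so $\lip_XS=\infty$.

\emph{Step 3: a multiplier rule.} Let $z_k^*\in\Nh_G^{\eps_k}(z_k)$ be bounded, with $z_k\to\bar z$ and $\eps_k\to0$. Fix $k$ and put $\alpha=\eps_k+1/k$. Choose $\sigma\in(0,1/k)$ such that $\ip{z_k^*}{z-z_k}\le\alpha\|z-z_k\|$ on $G\cap\B_\sigma(z_k)$, and put $\theta=\alpha\sigma/2$. The set
\[
U_k=\{a^*\in K\mid\ip{a^*}{z_k-\bar z}>-\theta\}
\]
is nonempty and relatively weak$^*$ open. For $a^*\in U_k$ and $z\in\widetilde X\cap\B_\sigma(z_k)$, define
\[
g_1(z)=\theta-\ip{a^*}{z-z_k},\qquad g_2(z)=\theta-\ip{z_k^*}{z-z_k}+\alpha\|z-z_k\| .
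\]
If $g_1(z)\le0$, then $p(z)>0$, so $z\in G$ and $g_2(z)>0$. Hence $\chi=\big((g_1^+)^2+(g_2^+)^2\big)^{1/2}$ is positive on $\widetilde X\cap\B_\sigma(z_k)$, where $g^+=\max\{g,0\}$.

We have $\chi(z_k)=\sqrt2\,\theta$. Ekeland's principle with starting point $z_k$ and slope $\alpha$ gives a point $\hat z$ with $\|\hat z-z_k\|\le\sigma/\sqrt2$. The function $(s,t)\mapsto((s^+)^2+(t^+)^2)^{1/2}$ is differentiable wherever it is positive. Its gradient $(\lambda,\tau)$ at $(g_1(\hat z),g_2(\hat z))$ satisfies $\lambda,\tau\ge0$ and $\lambda^2+\tau^2=1$. For $z\in\widetilde X$ near $\hat z$ we thus have
\[
-\alpha\|z-\hat z\|\le\chi(z)-\chi(\hat z)\le-\ip{\lambda a^*+\tau z_k^*}{z-\hat z}+\alpha\|z-\hat z\|+o(\|z-\hat z\|).
\]
That is, $\lambda a^*+\tau z_k^*\in\Nh_{\widetilde X}^{2\alpha}(\hat z)$.

\emph{Step 4: $\mu(S)=0$.} By \eqref{eq:rough}, choose $a_k^*,b_k^*\in U_k$ with $q_C(a_k^*-b_k^*)>c$. Apply Step 3 to both, and use \eqref{eq:small}. This gives Euclidean unit vectors $(\lambda_k,\tau_k)$ and $(\lambda_k',\tau_k')$ with
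\[
q_C(\lambda_ka_k^*+\tau_kz_k^*)\to0,\qquad q_C(\lambda_k'b_k^*+\tau_k'z_k^*)\to0 .
\]
Every subsequence has a further subsequence along which these vectors tend to some $(\lambda,\tau)$ and $(\lambda',\tau')$, and $\ip{z_k^*}{e}$ tends to some $m$. Evaluating at $e\in C$ gives $\lambda=\tau m$ and $\lambda'=\tau'm$. So $\tau,\tau'>0$, and along this subsequence
\[
q_C(ma_k^*+z_k^*)\to0,\qquad q_C(mb_k^*+z_k^*)\to0 .
\]
Since $q_C(a_k^*-b_k^*)>c$, we must have $m=0$. It follows that $q_C(z_k^*)\to0$ along the whole sequence, and so $\mu(S)=0$.
\end{proof}

We now recover the geometry of $X$ from the dual conditions.

\begin{lemma}[From the dual conditions to strict smoothness]\label{lem:geom}
\leavevmode
\begin{description}
\item[(a)] If $X$ has Asplund secants at $\xb$ and {\rm(C1)} holds, then {\rm(S2)} holds.
\item[(b)] If {\rm(S2)} and {\rm(C2)} hold, then $X$ is strictly smooth at $\xb$.
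\end{description}
\end{lemma}

\begin{proof}
(a) Suppose that (S2) fails. Then for some $c>0$ there are $x'\in X$, unit vectors $w\in T$ and $t>0$ with $d(x'+tw,X)>ct$, where $\|x'-\xb\|$ and $t$ are arbitrarily small. Fix $\delta>0$, and take $r<\delta$, $Z$, $J$ from Definition \ref{def:sets}(c). In $E\times\R$ put
\[
G=(X\cap\B_r(\xb))\times(-\infty,t],\qquad\rho(x,s)=\|x-sw\|+c|s|,\qquad b=(x'+tw,t).
\]
Condition \eqref{eq:sec} holds with $V=Z\times\R$ and $A(v,s)=(Jv,s)$.

The function $\rho(\cdot-b)$ equals $ct$ at $(x',0)$. Ekeland's principle with this starting point and slope $\delta$ gives $z_0=(x_0,s_0)$ with $\rho(z_0-b)\le ct$ and $\|x_0-x'\|\le ct/\delta$. We may thus assume that $\|x_0-\xb\|<r$. Also $s_0<t$, since otherwise $\|x_0-x'-tw\|\le ct$.

For small $\eta$, Lemma \ref{lem:key} gives $(n^*,s^*)\in\Nh_G^{5\delta}(x,s)$ with $\|x-\xb\|<r$ and $s<t$. Hence $n^*\in\Nh_X^{5\delta}(x)$ and $|s^*|\le5\delta$. With $m=\ip{n^*}{w}+s^*$, this functional acts by
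\[
(y,\tau)\mapsto\ip{n^*}{y-\tau w}+m\tau .
\]
Domination by $\rho$ gives $\|n^*\|\le1$. The last inequality of Lemma \ref{lem:key} then gives $m(t-s_0)\ge c(t-s_0)-\eta$. So $\ip{n^*}{w}\ge c-6\delta$ for small $\eta$. Letting $\delta\searrow0$ contradicts (C1).

(b) Let $v,w\in T$, and take $x_j\in X$ and $t_j\searrow0$ with $(x_j-\xb)/t_j\to v$. By (S2), $d(x_j+t_jw,X)=o(t_j)$, so $v+w\in T$. Thus $T$ is a closed convex cone.

If a secant sequence had $d(w_k,T)\ge c>0$, separation would give unit functionals with $\|z_k^*\|_T=0$ and $\ip{z_k^*}{w_k}\ge c$, contrary to (C2). So (S1) holds. The negative of a secant sequence is again one, and therefore (S1) implies $-T\subset T$. Hence $T$ is a subspace.
\end{proof}

\begin{theorem}[Exact range of the modulus formula]\label{thm:conv}
Let $E$ and $F\ne\{0\}$ be arbitrary Banach spaces, and let $\xb$ be a nonisolated point of a closed set $X\subset E$. Then the following are equivalent.
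\begin{description}
\item[(a)] $\lip_XS=\mu(S)$ for all mappings.
\item[(b)] For all mappings, $\lip_XS=0$ if and only if $\mu(S)=0$.
\item[(c)] $X$ is strictly smooth at $\xb$, and $T$ and $F$ are Asplund.
\end{description}
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is trivial.

[(b)$\Rightarrow$(c)] The constant mapping yields (C1), and then Lemma \ref{lem:gap}(a) yields (C2). Since $\xb$ is not isolated, a secant sequence exists. Its norming functionals would violate (C2) if $T=\{0\}$, so $T\ne\{0\}$.

By Lemma \ref{lem:rough}, $(T\times F)\cap\B$ is an Asplund set. By (A3) it lies in $J(\B)$, where $Z$ is Asplund and $J=(J_1,J_2):Z\to E\times F$ is bounded and linear. The operator $J_2$ is onto, so $F$ is Asplund. Moreover, $T\cap\B\subset J_1(\B)$.

We claim that $X$ has Asplund secants at $\xb$. If not, then for some $\delta>0$ the condition in Definition \ref{def:sets}(c) fails for every $k$ with radius $1/k$ and operator $kJ_1$. This gives a secant sequence with $d(w_k,kJ_1(\B))\ge\delta$. By separation there are unit functionals $z_k^*$ with
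\[
\ip{z_k^*}{w_k}\ge\delta+k\|J_1^*z_k^*\| .
\]
Then $\|z_k^*\|_T\le\|J_1^*z_k^*\|\le1/k$, which contradicts (C2).

Lemma \ref{lem:geom} now shows that $X$ is strictly smooth at $\xb$. Finally, $T$ is a quotient of the closed subspace $J_1^{-1}(T)$ of $Z$, so it is Asplund.
\end{proof}

\begin{theorem}[Range of the qualitative criterion]\label{thm:qual}
Let $F\ne\{0\}$.
\begin{description}
\item[(a)] Suppose that $X$ has Asplund secants at $\xb$, as it does when $E$ is Asplund, or that {\rm(S2)} holds. Then the equivalence $\lip_XS<\infty\Leftrightarrow\mu(S)<\infty$ holds for all mappings if and only if $X$ is strictly smooth at $\xb$ and $T$ is Asplund.
\item[(b)] Suppose that $X$ is strictly smooth at $\xb$. Then the equivalence $\lip_XS<\infty\Leftrightarrow D_T^*S(\xb\mid\ub)(0)=\{0\}$ holds for all mappings if and only if $\dim T<\infty$.
\end{description}
\end{theorem}

\begin{proof}
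The ``if'' parts are Theorem \ref{thm:main} and Corollary \ref{cor:fin}.

(a) Suppose that the equivalence holds. The constant mapping yields (C1). Hence (S2) holds, by hypothesis or by Lemma \ref{lem:geom}(a). If (C2) failed, Lemma \ref{lem:gap}(b) with $\gamma_k=\|z_k^*\|_T$ would give a mapping with $\mu(S)\le4$ and $\lip_XS=\infty$. So (C2) holds, and $X$ is strictly smooth at $\xb$ by Lemma \ref{lem:geom}(b).

We may assume that $T\ne\{0\}$. Apply Lemma \ref{lem:rough} with range space $\{0\}$. Regarding its mapping as one into $F$ changes neither $\mu(S)$ nor $\lip_XS$, so $T\cap\B$ must be an Asplund set. As in the preceding proof, (A3) and (A1) show that $T$ is Asplund.

(b) Let $\dim T=\infty$. By (A4) and the Hahn--Banach theorem, there are $z_k^*\in E^*$ with $\|z_k^*\|=\|\pi_Tz_k^*\|=1$ and $\pi_Tz_k^*\to0$ weak$^*$. Some secant sequence then satisfies \eqref{eq:bad} with $c=1/2$. Let $S$ be given by Lemma \ref{lem:gap}(b) with $\gamma_k=0$.

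Along a normal sequence with $\|u_j^*\|\to0$, the norm of $x_j^*$ on $T\cap\ker z_{k(j)}^*$ tends to $0$. Hence $\|\pi_Tx_j^*-m_j\pi_Tz^*_{k(j)}\|\to0$ for a bounded sequence of scalars $m_j$. It follows that $\pi_Tx_j^*\to0$ weak$^*$. Thus $D_T^*S(\xb\mid\ub)(0)=\{0\}$, although $\lip_XS=\infty$.
\end{proof}

\begin{corollary}[The Euclidean case]
Let $X\subset\R^n$ be closed and $m\ge1$. The condition $\proj_TD^*S|_X(\xb\mid\ub)(0)=\{0\}$ characterizes the Lipschitz-like property relative to $X$ for all mappings into $\R^m$ if and only if $X$ is strictly smooth at $\xb$.
\end{corollary}

\begin{proof}
The ``if'' part is Corollary \ref{cor:fin}. For the converse, note that the stated condition follows from $\mu(S)<\infty$ by \eqref{eq:scale}, and that for the constant mapping it implies (C1). The proof of Theorem \ref{thm:qual}(a) therefore applies unchanged.
\end{proof}

\section{Conclusions}

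At a nonisolated point, the fixed-point modulus formula of \cite{YMLY} holds for all mappings exactly when the set is strictly smooth and its tangent space and the range space are Asplund. The ambient space plays no role. On a strictly smooth set, the qualitative criterion holds exactly when the tangent space is Asplund, and PSNC can be dropped exactly when that space is finite dimensional. With moving tangent cones, the method also covers convex sets and nonconvex constraint sets in Asplund spaces.

Two questions are not settled here. We do not know whether the initial hypothesis of Theorem \ref{thm:qual}(a) can be removed when $E$ is not Asplund. Nor have we determined the exact class of sets for which the conclusion of Theorem \ref{thm:moving} holds.

\end{document}
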